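# A Strongly Polynomial Algorithm for Local Minimizers of Quadratic Programs with at Most One Negative Eigenvalue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm is given for quadratic programs whose Hessian has at most one negative eigenvalue. It decides whether the objective is bounded below on the feasible region. If so, it computes an exact local minimizer that is no worse than a given feasible point. Neither non-degeneracy nor strict complementarity is assumed. The algorithm uses arithmetic operations, comparisons and linear programs, and their number is bounded by a polynomial in the numbers of variables and constraints alone. With the recent strongly polynomial algorithm for linear programming, the whole method is strongly polynomial.

AMS Subject Classification: 90C20, 90C26, 90C60.

Key Words: Quadratic programming, local minimizer, strongly polynomial algorithm, parametric search.

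## SIGNIFICANCE AND EXPLANATION

Active set methods stop because they cannot return to an earlier set of active constraints. That argument gives only an exponential bound. Bisection gives a polynomial bound for problems with one direction of negative curvature, but its number of steps grows with the number of digits in the data. Here the dependence on the digits is removed. Unless P = NP, the result extends neither to two negative eigenvalues nor to global minimizers.

## 1. Introduction

The subject of this paper is the problem

$$\min\{F(x)=c'x+\tfrac12x'Cx \mid Ax\le b\}, \tag{1}$$

with an $(m,n)$ matrix $A$ and a symmetric $(n,n)$ matrix $C$. A prime denotes the transpose, $a_i'$ is row $i$ of $A$, and $R$ is the feasible region. For $R\neq\emptyset$ we use three classical facts.

**(F1)** A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [8].

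**(F2)** $F$ attains its minimum on $R$ if and only if every $r$ with $Ar\le0$ satisfies $r'Cr\ge0$, and every such $r$ with $r'Cr=0$ satisfies $(c+Cx)'r\ge0$ for all $x\in R$ [7].

**(F3)** A Karush–Kuhn–Tucker point $x$ is a local minimizer if and only if $r'Cr\ge0$ on its critical cone [4]. This cone consists of the $r$ with $(c+Cx)'r=0$ and $a_i'r\le0$ for all constraints active at $x$.

Best and Ritter [3, Theorem 3] prove that their conjugate direction method ends after finitely many steps, with an optimal solution or with unboundedness, if $C$ is positive semi-definite and every feasible point is non-degenerate. For indefinite $C$, their guarantee of local optimality also needs strict complementarity.

The convex problem is solvable in time polynomial in the bit length of the data [11]. Operation counts independent of some or all of the numbers are known for special convex classes [5, 9, 17]. The closest earlier result is due to Kontogiannis, Pagourtzis and Panageas [10, Theorem 5.1]. They compute an exact local minimizer in polynomial time when $F$ is bounded below and $C$ has at most one negative eigenvalue on the affine hull of $R$. Their method shrinks an interval until a rational number can be recovered from it, so its number of steps depends on the bit length. With two negative eigenvalues, finding a local minimizer is NP-hard [10, Corollary B.1]. With one, finding a global minimizer is NP-hard [15].

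An algorithm is *strongly polynomial* if its number of operations $+,-,\times,/$ and comparisons is polynomial in the number of input entries, and if on rational input all its numbers have polynomial bit length. OpenAI [14] gave such an algorithm for linear programming. We quote the version of Li, Tang and Fang [12, Theorem 1].

**(LP)** A linear program with $m$ inequalities, $n$ variables and real data can be solved deterministically in $O(nm^2+m^{50})$ operations, with an exact certificate of optimality, unboundedness or infeasibility. On rational data all intermediate numbers have polynomial bit length.

Our main result, Theorem 10, is a strongly polynomial algorithm that decides boundedness and computes a local minimizer whenever $C$ has at most one negative eigenvalue on the affine hull of $R$. It uses (LP) only as a black box. It is a different algorithm from that of [3], and its polynomial bound has high degree.

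The main difficulty is a search among the possibly exponentially many pieces of a parametric convex program. Megiddo's parametric search [13] would need a solver whose comparisons have low degree in the parameter, and (LP) does not promise this. We give a direct search instead.

Section 2 develops the tools. Section 3 states the algorithm and applies it to convex problems, which are needed as subproblems. Section 4 contains the parametric search and the main theorem. Section 5 treats non-symmetric matrices.

## 2. General Description of the Algorithm

We say that a task takes *polynomial work* if it can be done in strongly polynomial time when solving a linear program counts as one operation. For a linear program in standard form we always take an optimal *vertex*. One is obtained from further linear programs, by forcing coordinates to zero in turn whenever this preserves the optimal value.

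Let $H$ be a matrix, not necessarily symmetric, with $x'Hx\ge0$ for all $x$. Symmetric elimination gives

$$x'Hx=\sum_k\lambda_k(p_k'x)^2,\qquad \lambda_k>0,$$

with at most $n$ terms. Consider the system

$$Hx+c+tf+A'u=0,\qquad Ax+s=b,\qquad s,u\ge0, \tag{2}$$

where $f$ is a given vector and $t$ is a scalar variable. Splitting $x$ and $t$ into differences of non-negative variables turns (2) into a polyhedron $Q$ in standard form. The first $2m$ coordinates of $w\in Q$ are $(s,u)$, and $x(w)$ and $t(w)$ are linear in $w$. In the *fixed case* the variable $t$ is absent, and we put $t(w)=0$.

The coordinates $s_i$ and $u_i$ form a *pair*, and $\bar\imath$ denotes the partner of the index $i\le 2m$. Put

$$\gamma(w)=s'u,\qquad \langle v,w\rangle=\sum_{i=1}^{2m}v_iw_{\bar\imath}.$$

A point $w\in Q$ is *complementary* if $\gamma(w)=0$. For symmetric $H$, complementary points are the Karush–Kuhn–Tucker points of $(c+tf)'x+\frac12x'Hx$ on $R$.

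Let $v,w\in Q$ have $t(v)=t(w)$. Subtracting the two copies of (2) gives

$$\gamma(v)-\langle v,w\rangle+\gamma(w)=\gamma(v-w)=\sum_k\lambda_k\big(p_k'x(v-w)\big)^2. \tag{3}$$

In particular,

$$\langle v,w\rangle\le\gamma(v)\quad\text{if } w \text{ is complementary and } t(v)=t(w). \tag{4}$$

The algorithm keeps upper bounds on an unknown complementary point. The two bounds of a pair have a product proportional to the current value of $\gamma$. When $\gamma$ falls, one bound in each pair therefore falls as well. We then ask for a point of $Q$ in which those coordinates are much smaller still. If one is found, the reduction factor of $\gamma$ is at least squared. If not, some bound has just covered a fixed fraction of its remaining distance on a logarithmic scale. We shall see that neither event can continue for long.

Coordinatewise bounds of this kind appear in the max central path of [2], and long steps across scales appear in [16].

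### Counting scales

Let $\xi$ be the list of the $N$ entries of $A,b,H,c,f$. A number has *height at most $h$* if it equals $P_1(\xi)/P_2(\xi)$, where $P_1$ and $P_2$ are integer polynomials, each of degree at most $h$ and with absolute coefficients summing to at most $2^h$. We take $h\ge2$ and write $\nu=N\log(Nh)$.

An arithmetic operation on numbers of heights $h_1,h_2$ gives height at most $h_1+h_2+1$. A determinant of order $k$ with entries of height $h$ has height at most $k^2(h+1)$.

A family of numbers is *short* if its heights are bounded by a polynomial in $N$. The $\lambda_k$ and $p_k$ are short, being ratios of minors. So are the vertices of any polyhedron of polynomial dimension with short data. Numbers that are short relative to short data are again short. For rational $\xi$, short numbers have polynomial bit length.

The next lemma uses the polynomial counting idea by which [14] bounds dissociated sets of minors, as reported in [12, Section 4.2].

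**Lemma 1**

If $y_1,\dots,y_k$ have height at most $h$, $y_1\ge2$ and $y_{j+1}\ge y_j^2$ for all $j<k$, then $k=O(\nu)$.

Proof: By induction, $y_j\ge2y_1\cdots y_{j-1}$. Hence any two of the $2^k$ products $\prod_{j\in S}y_j$ differ by a factor of at least 2. Each product thus exceeds the sum of all smaller ones, and the $2^{2^k}$ subset sums of the products are distinct.

Multiply these sums by the $k$ denominators of the $y_j$. They become values at $\xi$ of integer polynomials of degree at most $kh$, with coefficients at most $2^{k+kh}$ in absolute value. Counting such polynomials gives

$$2^k\le(kh+k+2)(kh+1)^N,$$

and the assertion follows. ∎

**Lemma 2**

Let $Y_0\ge Y_1\ge\dots\ge Y_J\ge\tau>0$, where the $Y_j$ have height at most $h$ and $\tau$ is any real number. Call $j$ *critical* if

$$Y_{j-1}/Y_j\ge2\quad\text{and}\quad Y_j/\tau\le(Y_{j-1}/Y_j)^6.$$

Then there are $O(\nu)$ critical indices.

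Proof: Put $r_j=\log(Y_j/\tau)$ and $\ell_j=r_{j-1}-r_j$. At a critical index $r_j\le6\ell_j$, so $r_j\le\frac67r_{j-1}$. If $j<k$ are critical and 17 critical indices lie between them, then

$$\ell_k\le r_{k-1}\le(6/7)^{17}\,6\ell_j\le\ell_j/2.$$

Apply Lemma 1 to the ratios $Y_{j-1}/Y_j$ at every eighteenth critical index, in reverse order. ∎

These lemmas give a search for an unknown number $\tau\ge0$. Suppose that some $Y\ge\tau$ is known, and fix an integer $\omega\ge1$. Suppose that a *question* $v>0$ is answered in one of two ways: by a *success*, which supplies a number $\hat Y$ with $\tau\le\hat Y\le v$, or by a *failure*, which guarantees $\tau>v/\omega$.

**Procedure S.** Start with $\rho=1$, and stop whenever the upper bound $0$ is obtained. Repeatedly ask $v=Y/(2\omega\rho^2)$. After a success, set $\rho=Y/\hat Y$ and then $Y=\hat Y$. After a failure, stop if $\rho=1$, and otherwise reset $\rho=1$.

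**Lemma 3**

If all values of $Y$ have height at most $h$, Procedure S stops after $O(\nu^2)$ questions with $\tau\le Y\le2\omega^2\tau$.

Proof: The inequalities follow from the stopping rule. A success replaces $\rho$ by a number at least $2\omega\rho^2$. By Lemma 1, a run of successes has length $O(\nu)$.

If a failure follows a success, then $\tau>0$ and $Y/\tau<2\omega^2\rho^2\le\rho^4$. That success was therefore critical, and Lemma 2 allows only $O(\nu)$ runs. Two consecutive failures end the procedure. ∎

### Bounds that involve square roots

A *range oracle with factor $\omega$* for a set $Z$ of non-negative $q$-vectors receives $V\in[0,\infty]^q$. It either reports correctly that no point of $Z$ is $\le V$, or returns an object with an associated short vector $y$ satisfying $0\le y\le\omega V$. The vector $y$ need not lie in $Z$. Its height bound must not depend on $V$. If a vector has further coordinates, inequalities with $V$ refer to the first $q$ only.

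Every standard form polyhedron $P$ with short data has a *basic oracle* with factor $q$. Minimize

$$\sum_{0<V_k<\infty}y_k/V_k$$

over the face of $P$ on which $y_k=0$ whenever $V_k=0$. If the face is empty or the minimum exceeds $q$, give the negative report. Otherwise return an optimal vertex. It is a vertex of $P$, so it is short whatever $V$ may be.

Our bounds will be square roots, which are not among the permitted operations. The next lemma shows that their squares suffice.

**Lemma 4**

Let a range oracle with factor $\omega$ be given, together with the squares of the entries of $W\in[0,\infty]^q$. Let $h$ bound the heights of the finite $W_k^2$ and of the oracle's vectors. With $O(q\nu^2)$ calls, one can either conclude that no point of $Z$ is $\le W$, or obtain an object of the oracle with $y\le2\omega^3W$.

Proof: For each $k$ with $0<W_k<\infty$, run a copy of Procedure S with $\tau=W_k$, starting from $Y=1+W_k^2$. If its question satisfies $v/\omega<W_k$, which is tested by squaring, answer with a failure. Otherwise leave the question pending.

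Put $V_k=v/\omega$ for a pending copy, $V_k=Y$ for a finished copy, and $V_k=W_k$ if $W_k\in\{0,\infty\}$. Then $V\ge W$. Call the oracle with $V$. A negative report is also valid for $W$.

Suppose that $y$ is returned. If some pending copy has $y_k>W_k$, then $W_k<y_k\le v$. Answer that copy with the success $\hat Y=y_k$, and repeat. Otherwise stop. In this case the pending copies have $y_k\le W_k$, and the finished ones have $y_k\le\omega Y\le2\omega^3W_k$.

Every call except the last answers a question, so Lemma 3 gives the count. ∎

A *cover* is a pair of short points $w^0,w^1\in Q$. Its *vector* is $\tilde w=w^0+w^1$, and its *gap* is $g=\gamma(\tilde w)$. Write $w^\theta=(1-\theta)w^0+\theta w^1$. The pair *covers* a complementary point $w$ if

$$t(w)=t(w^\theta)\quad\text{for some }\theta\in[\tfrac14,\tfrac34].$$

In the fixed case this condition always holds.

**Lemma 5**

There is an integer $\Lambda$, polynomially bounded in $N$ and independent of the cover, with the following property. From a cover with gap $g>0$ one can compute, with polynomial work, the squares of a vector $\hat U\in[0,\infty]^{2m}$ such that the finite squares are short and

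a) every covered complementary point satisfies $w\le\hat U$;

b) in each pair, either one entry of $\hat U$ is zero, or both are finite and $\hat U_i\hat U_{\bar\imath}\le\Lambda g$.

Moreover,

c) any two covered complementary points satisfy $\langle v,w\rangle\le\Lambda g$.

Proof: Let $K$ be the polyhedron of all $(w,\theta)\in Q\times[0,1]$ with

$$t(w)=t(w^\theta),\qquad\langle\tilde w,w\rangle\le4g,\qquad|p_k'x(w-w^\theta)|\le\sqrt{g/\lambda_k}\quad\text{for all }k.$$

For a covered complementary $w$ and its $\theta$, identity (3) gives

$$\langle w^\theta,w\rangle+\sum_k\lambda_k\big(p_k'x(w-w^\theta)\big)^2=\gamma(w^\theta)\le g.$$

Since $w^\theta\ge\tilde w/4$, it follows that $(w,\theta)\in K$. Also $(w^0,0)\in K$, because $\langle\tilde w,w^0\rangle\le\langle\tilde w,\tilde w\rangle=2g$.

By (3) and $w^\theta\le\tilde w$, every point of $K$ has $\gamma(w)\le(n+4)g$. Applying this to the midpoint of two points of $K$ gives

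$$\langle v,w\rangle\le4(n+4)g. \tag{5}$$

Let $B_i$ be the supremum of $w_i$ on $K$. By (5), if $B_i$ and $B_{\bar\imath}$ are both positive, then both are finite and $B_iB_{\bar\imath}\le4(n+4)g$. It remains to approximate $B_i$.

In the variables $z=(w-w^0,\theta)$, write $K=\{z\mid Gz\le\beta\}$, with $q$ rows. The matrix $G$ is short, $\beta\ge0$, and the $\beta_k^2$ are short. With $e_i$ the $i$-th unit vector, duality gives

$$B_i-w_i^0=\min\{\beta'y\mid y\in P_i\},\qquad P_i=\{y\ge0\mid G'y=e_i\}.$$

If $P_i$ is empty, then $B_i=\infty$, and we put $\hat U_i=\infty$. Otherwise let

$$\mu(y)=\max_k\beta_k^2y_k^2,\qquad\tau=\min_{y\in P_i}\mu(y).$$

Then $\tau\le(B_i-w_i^0)^2\le q^2\tau$.

Run Procedure S for $\tau$ with $\omega=4q^6$, starting from the value of $\mu$ at any vertex of $P_i$. To answer a question $v$, apply Lemma 4 to the basic oracle of $P_i$ with $W_k^2=v/(\omega\beta_k^2)$, read as $\infty$ if $\beta_k=0$. A negative report gives $\tau>v/\omega$. A vertex $y\le2q^3W$ gives the short number $\mu(y)\in[\tau,v]$.

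We obtain a short $Y\in[\tau,2\omega^2\tau]$. Put $\hat U_i^2=2(w_i^0)^2+2q^2Y$. Then $B_i\le\hat U_i\le2q\omega B_i$. All three assertions hold with $\Lambda=16(n+4)q^2\omega^2$. ∎

## 3. Detailed Formulation of the Algorithm

Let $w^*$ be an unknown complementary point, and put $\Gamma=4m(4m)^6\Lambda$. A vector $U\in[0,\infty]^{2m}$ is a *box at level $g$* if $w^*\le U$ and each pair of entries either equals $\{0,\infty\}$ or is finite with product $\Lambda g$. Boxes are stored through their squares.

The algorithm starts from a cover of $w^*$ and calls two subroutines.

**RANGE** is a range oracle for $\{w^*\}$, on the first $2m$ coordinates, with factor $4m$. Its objects are covers of $w^*$, with their vectors $\tilde w$.

**REDUCE** receives a cover of $w^*$ with gap $g>0$ and a box at level $g$. It returns a cover of $w^*$ with gap at most $g/\Gamma$.

All covers must obey one polynomial height bound, independent of the iteration. The subroutines are constructed in Theorems 7 and 8.

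Let $g_j$ be the gap of the cover at iteration $j$, and begin with $j=0$.

**Step 1: Computation of the Box $U^j$**

If $g_j=0$, stop. Otherwise compute $\hat U$ by Lemma 5.

Initially every pair is *open*. If an open pair has an index $i$ with $\hat U_i=0$, close it, and keep $(U_i,U_{\bar\imath})=(0,\infty)$ from now on. For each remaining open pair, with $i\le m$, set

$$U_i^j=\begin{cases}\hat U_i,&j=0,\\ \max\big\{\min\{U_i^{j-1},\hat U_i\},\;U_i^{j-1}g_j/g_{j-1}\big\},&j\ge1,\end{cases}\qquad U_{\bar\imath}^j=\Lambda g_j/U_i^j.$$

Go to Step 3 if $j=0$, and to Step 2 otherwise.

**Step 2: Long Step**

Put $\rho_j=g_{j-1}/g_j$. From each open pair choose an index $i$ with the larger ratio $U_i^{j-1}/U_i^j$, and set $W_i=U_i^j/\rho_j^3$. For all other indices set $W_i=U_i^j$.

Apply Lemma 4 to RANGE and $W$. If a cover is returned, take it as the next cover, increase $j$ by one and go to Step 1. Otherwise go to Step 3.

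**Step 3: Short Step**

Obtain the next cover from REDUCE, increase $j$ by one and go to Step 1.

**Lemma 6**

The algorithm finds a cover of $w^*$ with gap zero in $O(mN^2\log^2N)$ iterations. It uses polynomial work and polynomially many subroutine calls, all with short arguments.

Proof: We first show by induction that $\rho_j\ge\Gamma$ for $j\ge1$, that $U^j$ is a box at level $g_j$, and that $U^j\le U^{j-1}$ on open pairs. For $j=0$ the box property follows from Lemma 5. For $j\ge1$ and an open pair with $i\le m$, Step 1 gives

$$\min\{U_i^{j-1},\hat U_i\}\le U_i^j\le U_i^{j-1}$$

and

$$U_{\bar\imath}^j=\min\left\{\frac{\Lambda g_j}{\min\{U_i^{j-1},\hat U_i\}},\;U_{\bar\imath}^{j-1}\right\}\ge\min\{\hat U_{\bar\imath},U_{\bar\imath}^{j-1}\}.$$

These prove the claims about $U^j$. A short step divides the gap by at least $\Gamma$. A successful long step gives $\tilde w\le2(4m)^3W$, and hence

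$$g_{j+1}\le4(4m)^6\,m\Lambda g_j/\rho_j^3=\Gamma g_j/\rho_j^3\le g_j/\rho_j^2. \tag{6}$$

This completes the induction.

Consider the first $J$ iterations. For $i\le m$ in an open pair, $U_i^j$ is one of $U_i^{j-1}$, $\hat U_i$ and $U_i^{j-1}g_j/g_{j-1}$. So heights grow only additively. All $\rho_j$ and all finite $(U_i^j)^2$ have height at most $h=JN^{O(1)}$.

By (6) and Lemma 1, a run of successful long steps has length $O(\nu)$.

Suppose that the long step fails in iteration $j$. Then one of the chosen indices satisfies $w_i^*>U_i^j/\rho_j^3$. The two ratios of its pair have product $\rho_j$, so $(U_i^{j-1}/U_i^j)^2\ge\rho_j$. Thus $j$ is critical, in the sense of Lemma 2, for $\tau=(w_i^*)^2$ and the sequence $(U_i^k)^2$ taken while the pair is open. There are therefore $O(m\nu)$ failures.

It follows that $J=O(m\nu^2)=O(mN^2\log^2(NJ))$, and so $J=O(mN^2\log^2N)$. In particular $h$ is polynomial in $N$. Lemmas 4 and 5 give the remaining assertions. ∎

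The counts in Lemmas 3 and 6 apply to every finite initial part of a run. They need only some $\tau$ or $w^*$ that is consistent with the answers in that part. This will matter in Section 4, where the target is not fixed in advance.

**Theorem 7**

In the fixed case, if a complementary point exists, one can be found with polynomial work.

Proof: We use the covers $(w,w)$, where $w$ is a vertex of $Q$. Any vertex provides the first cover, and the basic oracle of $Q$ provides RANGE. For REDUCE we use Frank–Wolfe steps [8] with a constant stepsize.

Let $U$ be the given box at level $g$, and let $z\in Q$ have $\gamma(z)>0$. Replace the objective of the basic oracle by

$$\frac{\langle z,w\rangle}{\gamma(z)}+\frac1{4m}\sum_{0<V_i<\infty}\frac{w_i}{V_i},$$

and replace its threshold by $3/2$. If $w^*\le V$, then (4) shows that the value at $w^*$ is at most $3/2$. So this is a range oracle for $\{w^*\}$ with factor $6m$. Its objects are vertices $w$ with $\langle z,w\rangle\le\frac32\gamma(z)$.

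Apply Lemma 4 with $W=U$. A negative report is impossible. We obtain such a vertex with

$$\gamma(w)\le Mg,\qquad M=4m(6m)^6\Lambda.$$

For $0<\sigma<1$,

$$\gamma((1-\sigma)z+\sigma w)=(1-\sigma)^2\gamma(z)+\sigma(1-\sigma)\langle z,w\rangle+\sigma^2\gamma(w)\le(1-\sigma/2)\gamma(z)+\sigma^2Mg.$$

Take $\varepsilon=1/(16m^2\Gamma)$ and $\sigma=\varepsilon/(4M)$. Starting from the vertex of the given cover, make $k=4/(\sigma\varepsilon)$ such steps, stopping earlier if $\gamma(z)=0$. At the end,

$$\gamma(z)\le(1-\sigma/2)^kg+2\sigma Mg\le\varepsilon g.$$

Each iterate is a combination of polynomially many vertices of $Q$, with coefficients that are products of $\sigma$ and $1-\sigma$. It is therefore short.

Finally, the basic oracle with $V=(z_1,\dots,z_{2m})$ returns a vertex $w\le2mV$. The cover $(w,w)$ has gap at most $16m^2\varepsilon g=g/\Gamma$. Lemma 6 now applies. ∎

By (F1) and Theorem 7, a convex quadratic program that is feasible and bounded below can be solved with polynomial work.

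## 4. The Non-Convex Case

We now let $t$ vary. A *side oracle* keeps a nonempty open interval $I$, possibly unbounded. On receiving a number $t$, it either halts the whole computation, or replaces $I$ by a nonempty open subinterval not containing $t$ and reports on which side of $t$ that interval lies.

**Theorem 8**

Suppose that (2) has a complementary point for every real $t$, and let a side oracle be given. After polynomial work and polynomially many calls with short arguments, either the oracle has halted, or we have found a polyhedron $P\subseteq Q$ of complementary points with $I\subseteq t(P)$.

Proof: We keep an interval $(\alpha,\beta)\supseteq I$, initially the real line. Each finite end is the $t$-value of a stored complementary vertex, $w_\alpha$ or $w_\beta$, of $Q$. The ends are therefore always short.

*Probing a number $t$.* If $t\notin(\alpha,\beta)$, do nothing. Otherwise find a complementary point at $t$ by Theorem 7, with $c+tf$ in place of $c$. Let $P$ be the face of $Q$ defined by the zeros among the first $2m$ coordinates of this point. Every point of $P$ is complementary.

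Two linear programs give the ends $t_1\le t\le t_2$ of $t(P)$, with vertices attaining the finite ones. Submit $t_1$ and then $t_2$ to the side oracle, each only if it lies in the current $(\alpha,\beta)$. Each answer replaces one end and its stored vertex.

If now $(\alpha,\beta)\subseteq t(P)$, the search is finished. Otherwise $\beta\le t_1$ or $\alpha\ge t_2$. Thus, whenever the search continues after a probe,

$$\beta\le t\quad\text{or}\quad\alpha\ge t.$$

*Making the interval finite.* Probe $0$. While $\beta=\infty$, probe $\alpha^2+2$. While $\alpha=-\infty$, probe $-(\beta^2+2)$. The successive ends are short, so Lemma 1 bounds the number of these probes polynomially.

For any finite initial part of the remaining run, choose $t^*$ in the interval $I$ at the end of that part, and a complementary point $w^*$ with $t(w^*)=t^*$. Then $t^*\in(\alpha,\beta)$ throughout that part. We construct the subroutines of Section 3 for this $w^*$. The constructions do not use its value.

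*Centering.* Let $\alpha_0,\beta_0$ be the present ends, and let two short points of $Q$ with these $t$-values be given. We find a cover on the segment between them that covers every complementary point with $t\in[\alpha,\beta]$, for the new ends $\alpha,\beta$.

Probe $(\alpha_0+\beta_0)/2$. Suppose that afterwards $\beta\le(\alpha_0+\beta_0)/2$; the other case is its mirror image. Run Procedure S with

$$\omega=1,\qquad\tau=t^*-\alpha_0,\qquad Y=\beta-\alpha_0.$$

Answer a question $v$ by probing $\alpha_0+v$. If then $\beta\le\alpha_0+v$, return the short number $\hat Y=\beta-\alpha_0>0$. Otherwise $\alpha\ge\alpha_0+v$, and the answer is a failure.

The last question is $v=Y/2$, and it fails. Hence

$$\alpha_0+Y/2\le\alpha<\beta\le\alpha_0+Y,\qquad\alpha_0+2Y\le\beta_0.$$

The points of the segment at $t=\alpha_0$ and $t=\alpha_0+2Y$ form the required cover. Its covering property persists when the interval shrinks later.

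The first cover is obtained by centering $w_\alpha,w_\beta$.

*The subroutine RANGE.* Given $V$, compute the closed interval

$$T=\{t(w)\mid w\in Q,\ w\le V\}$$

and probe its finite ends. Afterwards $(\alpha,\beta)$ is disjoint from $T$ or contained in it. In the first case, which includes $T=\emptyset$, report that $w^*\not\le V$.

In the second case $[\alpha,\beta]\subseteq T$. The basic oracles of $Q\cap\{t=\alpha\}$ and $Q\cap\{t=\beta\}$ must then return vertices $\le2mV$. Centering these two points gives a cover with $\tilde w\le4mV$.

*The subroutine REDUCE.* Put $\chi=\langle w_\alpha,w_\beta\rangle$. The current cover covers both stored vertices, so $\chi\le\Lambda g$ by Lemma 5c).

Let $w$ be complementary with $t(w)=(1-\theta)\alpha+\theta\beta$ and $0<\theta<1$. Apply (4) with $v=(1-\theta)w_\alpha+\theta w_\beta$. This gives

$$(1-\theta)\langle w_\alpha,w\rangle+\theta\langle w_\beta,w\rangle\le\theta(1-\theta)\chi.$$

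Both terms are non-negative, so $\langle w_\alpha,w\rangle\le\theta\chi$ and $\langle w_\beta,w\rangle\le(1-\theta)\chi$. Consequently $\chi/(\beta-\alpha)$ does not increase when an end is replaced.

Probe the current midpoint $\lceil\log_2(\Lambda\Gamma)\rceil$ times. Then $\chi\le g/\Gamma$. Now center $w_\alpha,w_\beta$. The resulting vector is $\eta w_\alpha+(2-\eta)w_\beta$ for some $\eta\in[0,2]$. Its gap is $\eta(2-\eta)\chi\le g/\Gamma$.

*Conclusion.* Each coordinate of a cover is obtained by a bounded number of operations from vertices of $Q$ and vertices of slices of $Q$ through its own vertices. So one polynomial height bound holds for all covers, and Lemma 6 applies. Unless the search ends earlier, we reach a cover with gap zero. Its segment consists of complementary points, and the $t$-values on it include $[\alpha,\beta]$. Take this segment as $P$. ∎

We return to (1), and suppose that $C$ has at most one negative eigenvalue. Symmetric elimination either shows that $C$ is positive semi-definite or finds $v$ with $v'Cv<0$. In the first case put $d=0$ and $\kappa=1$. In the second put $d=Cv$ and $\kappa=-1/(v'Cv)>0$. In both cases

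$$H=C+\kappa dd' \tag{7}$$

is positive semi-definite. To see this in the second case, note that $Hv=0$ and $d'v\ne0$. Moreover $x'Hx=x'Cx\ge0$ on the hyperplane $d'x=0$, since otherwise $C$ would be negative definite on the span of $x$ and $v$.

Testing the sign of such a form on a cone by convex programs is known; see [6, Section 5.2]. We use this test twice below.

**Lemma 9**

Let $R\ne\emptyset$, and let $C$ have at most one negative eigenvalue. With polynomial work one can either establish that $F$ is bounded below on $R$, or find a half-line in $R$ along which $F\to-\infty$.

Proof: For $\sigma\in\{-1,0,1\}$, solve

$$\min\{r'Hr\mid Ar\le0,\ d'r=\sigma\}$$

if it is feasible, and call the solution $r_\sigma$. On this feasible set, $r'Cr=r'Hr-\kappa\sigma^2$. If some $r_\sigma'Cr_\sigma<0$, then $r_\sigma$ is the direction of the required half-line. Otherwise the first condition of (F2) holds.

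In that case the directions in the second condition are, up to positive multiples, the optimal solutions for those $\sigma$ with $r_\sigma'Cr_\sigma=0$. Such an optimal set is

$$Z_\sigma=\{r\mid Ar\le0,\ d'r=\sigma,\ Hr=Hr_\sigma\}.$$

On $Z_\sigma$ we have $Cr=Cr_\sigma$. Therefore $(c+Cx)'r=c'r+x'Cr_\sigma$ is linear on $R\times Z_\sigma$. Linear programming either finds a pair $(x,r)$ with a negative value, which gives the half-line, or verifies the second condition. ∎

**Theorem 10**

Let $x_0\in R$. Suppose that $C$, restricted to the direction space of the affine hull of $R$, has at most one negative eigenvalue. There is a deterministic algorithm that returns

a) a half-line in $R$ along which $F\to-\infty$, if $F$ is unbounded below on $R$;

b) a local minimizer $x^*$ of (1) with $F(x^*)\le F(x_0)$, otherwise.

Its number of arithmetic operations, comparisons and linear programs is polynomial in $m$ and $n$. With (LP), it is strongly polynomial. If $F$ is convex on $R$, then $x^*$ is a global minimizer.

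Proof: Find the affine hull of $R$ by $m$ linear programs, and parametrize it by Gaussian elimination. If it is a point, return $x_0$. Otherwise we may assume that $C$ itself has at most one negative eigenvalue.

Apply Lemma 9. We may now suppose that $F$ is bounded below. If $C$ is positive semi-definite, Theorem 7 finishes the proof. Otherwise use (7) and the function employed in [10],

$$\Phi(t)=\min_{x\in R}\Big\{F(x)+\frac\kappa2(d'x-t)^2\Big\}. \tag{8}$$

The problem in (8) is convex and bounded below, and its optimality system is (2) with $f=-\kappa d$. So the hypothesis of Theorem 8 holds, and $\Phi(t)$ can be evaluated with polynomial work. Note that

$$\Phi(d'x)\le F(x)\qquad\text{for all }x\in R. \tag{9}$$

*Testing a number $t$.* The test returns either a local minimizer $x$ of (1) with $F(x)=\Phi(t)$, or a *descent side*. A descent side is a sign $\sigma$ with $\Phi(t+\sigma\varepsilon)<\Phi(t)$ for all small $\varepsilon>0$.

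Let $x$ solve (8). If $d'x\ne t$, the sign of $d'x-t$ is a descent side, as is seen by keeping $x$ fixed in (8).

If $d'x=t$, then $x$ is a Karush–Kuhn–Tucker point of (1), and $F(x)=\Phi(t)$. For $\sigma=\pm1$, minimize $r'Hr$ over the directions of the critical cone with $d'r=\sigma$, if there are any. If a solution has $r'Cr<0$, then for small $\varepsilon>0$

$$\Phi(t+\sigma\varepsilon)\le F(x+\varepsilon r)<F(x)=\Phi(t),$$

so $\sigma$ is a descent side. Otherwise $r'Cr\ge0$ on the whole critical cone, since $d'r=0$ implies $r'Cr=r'Hr$. By (F3), $x$ is then a local minimizer.

*The side oracle.* The oracle halts whenever a test returns a local minimizer. Until then, its interval $I$ has a finite end $a$ with these properties:

- $\Phi(a)\le F(x_0)$;
- $I$ lies on a descent side of $a$;
- the other end of $I$ is infinite or has $\Phi$-value at least $\Phi(a)$.

Initially test $a=d'x_0$, and let $I$ be the open half-line on the descent side. The first property follows from (9).

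A number outside $I$ is answered without changing $I$. For $t\in I$, evaluate $\Phi(t)$. If $\Phi(t)\ge\Phi(a)$, keep the part of $I$ between $a$ and $t$. Otherwise test $t$, keep the part of $I$ on its descent side, and put $a=t$. The three properties are preserved. Any local minimizer returned by a test has value at most $F(x_0)$.

*Termination.* Apply Theorem 8, and suppose that the oracle does not halt. For any compact subinterval of $I$, choose two points of $P$ whose $t$-values are its ends. Along the segment between them, $x$ is affine in $t$ and solves (8). Hence $\Phi$ is a polynomial of degree at most two on $I$. Three evaluations determine it.

By (F1), applied in the variables $(x,t)$, the function $\Phi$ attains its minimum on the closure of $I$. This minimum is less than $\Phi(a)$, so it is not attained at an end. Compute a minimizer $t^*\in I$ from the polynomial, and let $x^*$ solve (8) at $t^*$.

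The number $t^*$ has no descent side. Thus $d'x^*=t^*$ and $F(x^*)=\Phi(t^*)\le F(x_0)$. Every $x\in R$ sufficiently near $x^*$ has $d'x\in I$, and then (9) gives

$$F(x)\ge\Phi(d'x)\ge\Phi(t^*)=F(x^*).$$

So $x^*$ is a local minimizer.

Each oracle call solves at most three convex programs. The finite ends of $I$ are $d'x_0$ or short numbers submitted by the search, so bit lengths do not accumulate. The whole computation therefore takes polynomial work. ∎

If no point $x_0$ is supplied, one linear program finds one or shows that $R$ is empty.

## 5. Non-Symmetric Problems

Theorem 8 does not need $H$ to be symmetric. This gives a counterpart of Theorem 10 for variational inequalities.

**Corollary 11**

Let $R$ be nonempty and bounded, and let $M+M'$ have at most one negative eigenvalue. Then a point $x\in R$ with

$$(c+Mx)'(y-x)\ge0\qquad\text{for all }y\in R$$

can be found in strongly polynomial time.

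Proof: Obtain $d$ and $\kappa$ as in (7) from $(M+M')/2$. Put $H=M+\kappa dd'$ and $f=-\kappa d$. A continuous variational inequality on a nonempty compact convex set has a solution, by Brouwer's theorem. So (2) has a complementary point for every $t$. We need one at which $\psi(w)=d'x(w)-t(w)$ vanishes.

The side oracle keeps $I=(t_1,t_2)$, with complementary points at the two ends where $\psi>0$ and $\psi<0$ respectively. Start with $t_1=\min_Rd'x-1$ and $t_2=\max_Rd'x+1$. For $t\in I$, compute a complementary point at $t$. Halt if $\psi=0$, and otherwise replace the end that has the same sign.

If the oracle does not halt, Theorem 8 gives $P$. Since $t(P)$ is closed, $P$ has points at $t_1$ and $t_2$. By (4), the segment between two complementary points with equal $t$ consists of complementary points. The two stored points are thus joined through $P$ by three such segments. The linear function $\psi$ has a zero on one of them. ∎

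The Nash equilibria of a bimatrix game with payoff matrices $G_1,G_2$ are the solutions of such an inequality on a product of two simplices. For mixed strategies $y,z$, the associated quadratic form is $-y'(G_1+G_2)z$. If $G_1+G_2$ has rank one, this is a product of two linear forms and has at most one negative eigenvalue. An equilibrium of a rank-one game can therefore be found in strongly polynomial time. The bound for the binary search of [1] depends on the bit length.

## References

[1] B. Adsul, J. Garg, R. Mehta, M. Sohoni and B. von Stengel, "Fast algorithms for rank-1 bimatrix games", Operations Research 69 (2021).

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, "Interior point methods are not worse than simplex", Proceedings of FOCS, 2022.

[3] M. J. Best and K. Ritter, "A quadratic programming algorithm", MRC Technical Summary Report 2776, University of Wisconsin–Madison, 1984.

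[4] L. Contesse, "Une caractérisation complète des minima locaux en programmation quadratique", Numerische Mathematik 34 (1980).

[5] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming", arXiv:2610.07465, 2026.

[6] Y. Cui, T.-H. Chang, M. Hong and J.-S. Pang, "A study of piecewise linear-quadratic programs", arXiv:1709.05758, 2017.

[7] B. C. Eaves, "On quadratic programming", Management Science 17 (1971).

[8] M. Frank and P. Wolfe, "An algorithm for quadratic programming", Naval Research Logistics Quarterly 3 (1956).

[9] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm", Mathematical Programming 46 (1990).

[10] A. Kontogiannis, A. Pagourtzis and I. Panageas, "The computational landscape of constrained cubic regularization and quadratic programming", arXiv:2612.28880, 2026.

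[11] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming", USSR Computational Mathematics and Mathematical Physics 20 (1980).

[12] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations", arXiv:2612.15390, 2026.

[13] N. Megiddo, "Combinatorial optimization with rational objective functions", Mathematics of Operations Research 4 (1979).

[14] OpenAI, manuscript on strongly polynomial linear programming, 2026, as cited in [12].

[15] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard", Journal of Global Optimization 1 (1991).

[16] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix", Mathematical Programming 74 (1996).

[17] L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives", SIAM Journal on Computing 45 (2016).
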